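# Dynamic Programming without Branching: A Merging Network for the Vector Merging Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vector merging problem of Kellerer and Pferschy asks for the (min,+) convolution of an arbitrary vector of length $n$ with the prefix sums of a sorted nonnegative vector. Its known fast algorithms branch on the outcome of comparisons. We show that branching can be avoided: one fixed network of $O(n\log n)$ additions, subtractions and minima, of depth $O(\log^2 n)$, solves the problem exactly for all real inputs. In contrast, a network using only additions and minima needs $n(n+1)/2$ additions, which is the number used by direct evaluation.

As an application, for a knapsack problem with $n$ items and fixed integer profits taking $d$ distinct values, the dynamic programming table up to profit $UB$ is computed from the weights by a network of size $O(n\log n+d\cdot UB\log(2n/d))$.

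**Keywords:** dynamic programming, knapsack problem, merging network, tropical circuit, ReLU network

## 1. Introduction

In the *0–1 knapsack problem* we are given $n$ items with positive integer profits $p_i$ and nonnegative weights $w_i$, together with a capacity $c$, and have to solve

$$
\text{(KP)}\qquad \max\Big\{\sum_{i=1}^n p_ix_i \;\Big|\; \sum_{i=1}^n w_ix_i\le c,\ x\in\{0,1\}^n\Big\}.
$$

Once the profits are fixed, the textbook dynamic program for (KP) executes the same additions and minima whatever the weights are. Kellerer and Pferschy (2004) accelerated it by inserting all items of equal profit at once. They called this step *vector merging* and solved it in $O(n\log n)$ time with a list of intervals and binary search. The matrix searching method of Aggarwal et al. (1987) even gives linear time, see Axiotis and Tzamos (2019). However, both methods use comparisons to decide which entries to read next. We ask whether the acceleration depends on this branching.

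A *network* is an acyclic circuit on real numbers whose gates have two inputs and compute $+$, $-$ or $\min$. Its *size* is the number of gates and its *depth* is the length of a longest path. Zero and maxima are available at constant cost. Every network is a neural network with rectified linear units (ReLU) of proportional size and depth. Exact ReLU networks were designed for (KP) by Hertrich and Skutella (2023), and for spanning trees and flows by Hertrich and Sering (2025). A network without subtractions, possibly with real constants, is called *pure*. This is the usual model of pure dynamic programming (Jukna, 2023).

We construct a network of size $O(n\log n)$ for vector merging and prove that pure networks have quadratic size. To our knowledge, no network of subquadratic size that is exact for all real inputs was known. Table 1 compares the bounds.

*Table 1.* Complexity of vector merging.

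| Source | Model | Operations |
|---|---|---|
| Direct evaluation | pure network | $O(n^2)$ |
| Kellerer and Pferschy (2004) | branching allowed | $O(n\log n)$ |
| Aggarwal et al. (1987) | branching allowed | $O(n)$ |
| Theorem 6 | network | $O(n\log n)$, depth $O(\log^2 n)$ |
| Theorem 9 | pure network | at least $n(n+1)/2$ additions |

If the first vector also has sorted differences, vector merging reduces to merging two sorted lists, for which Batcher (1968) gave a network of size $O(n\log n)$. We reach the same size for an arbitrary first vector. The obstacle is that every value in a network depends continuously on the input, whereas the position of a minimum does not. For this reason the parallel matrix searching algorithms, such as those of Aggarwal et al. (1997) and Ding (2027), do not yield networks. Simulating an algorithm bit by bit covers only inputs of bounded precision. A recent general construction (arXiv:2612.21167) gives exact networks of polynomial size for polynomially solvable optimization over integral polytopes, but here quadratic size is already trivial.

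Subtraction is known to save exponentially many gates for spanning trees (Fomin et al., 2016; Jukna and Seiwert, 2019). For convolution with two unrestricted operands, quadratic lower bounds on pure networks follow from the method of Jerrum and Snir (1982). Our lower bound needs correctness only for a sorted second operand, which is the assumption that makes the problem easy.

Section 2 develops the network in two stages, first with quadratic size and then in a folded form. Section 3 contains the lower bound, and Section 4 returns to (KP).

**Problem VM:** The input consists of real numbers $A[1],\dots,A[n]$ and $0\le B[0]\le\dots\le B[n-1]$. With $F(i):=B[0]+\dots+B[i]$, compute

$$
C[k]:=\min\{A[\ell]+F(k-\ell)\mid 1\le \ell\le k\},\qquad k=1,\dots,n .
$$

## 2. A merging network for VM

We treat a slightly more general task. Given $A$ and the values of a convex function $F$ on $\{1-n,\dots,n-1\}$, compute

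$$
G[k]:=\min\{A[\ell]+F(k-\ell)\mid 1\le\ell\le n\},\qquad k=1,\dots,n. \tag{1}
$$

To obtain VM, put $F(i):=B[0]+|i|(\max A-\min A)$ for $i<0$. Then $F$ is convex, and no term with $\ell>k$ is smaller than the term with $\ell=k$.

Write $y^+:=\max\{y,0\}$ and $y^-:=\max\{-y,0\}$. For a vector $x$ let $X_\ell:=x_1+\dots+x_\ell$, with $X_0=0$, and define

$$
N(x):=-\min_{\ell\ge 0}X_\ell .
$$

The minimum of a list is its first term minus $N$ of its vector of consecutive differences. For the list in (1) these differences have the form

$$
D(k,j)=a_j-b_{k+\sigma j},\qquad b \text{ nondecreasing}, \tag{2}
$$

with $\sigma=-1$, $a_j=A[j+1]-A[j]$ and $b_i=F(i)-F(i-1)$. For concave $F$, reading the list backwards gives (2) with $\sigma=+1$. The construction works for either fixed sign.

We may extend $b$ by repeating its end values and append columns with $a_j=\max b$. These columns are nonnegative and do not affect $N$. Hence we assume that $n$ is a power of two, that $D$ has rows $0,\dots,n$ and columns $1,\dots,n$, and that $N(D(k,\cdot))$ is required for $0\le k<n$.

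A row $x$ is *split at* $o\in\{0,\dots,n\}$ if $x_j\le0$ for $j\le o$ and $x_j\ge0$ for $j>o$. In this case $N(x)=\sum_jx_j^-$, which can be evaluated without knowing $o$. We will make the rows split in the order of the classical divide and conquer method for monotone matrices, always taking a middle row next. Split points occur only in the analysis.

To *straighten* row $x=D(m,\cdot)$, compute

$$
u_\ell:=X_\ell-\min_{i\le\ell}X_i,\qquad v_\ell:=X_\ell-\min_{i\ge\ell}X_i,\qquad e_\ell:=\min\{u_\ell,v_\ell\}
$$

for $0\le \ell\le n$, and subtract $e_j-e_{j-1}$ from every entry of column $j$. This preserves the form (2).

**Lemma 1.** *Straightening row $m$ of a matrix with nonincreasing columns has the following effects.*

(a) *The value $N$ of every row is unchanged.*

(b) *The new row $x^*$ with index $m$ is split at every minimizer $o$ of $X$, and $x_j^*$ lies between $0$ and $x_j$.*

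(c) *An earlier row split at $o_0$ remains so, and the prefix sums of its positive parts do not increase. A later row split at $o_1$ remains so, and the suffix sums of its negative parts do not increase. One can choose $o\ge o_0$ in the first case, $o\le o_1$ in the second, and both if $o_0\le o_1$.*

**Proof:** (a) Let $y$ be row $k$, with prefix sums $Y_\ell$. Since $e_0=0$, the new prefix sums are $Y_\ell-e_\ell\le Y_\ell$. If $k\le m$, choose $i\le\ell$ with $u_\ell=X_\ell-X_i$. From $y\ge x$ we get $Y_\ell-Y_i\ge u_\ell\ge e_\ell$. If $k\ge m$, choose $i\ge\ell$ with $v_\ell=X_\ell-X_i$. From $y\le x$ we get $Y_\ell-Y_i\ge v_\ell\ge e_\ell$. In both cases $Y_\ell-e_\ell\ge Y_i$, so the minimum is unchanged.

(b) For $\ell\le o$ we have $X_\ell-e_\ell=\min_{i\le\ell}X_i$, and the $j$-th increment of this sequence lies in $[-x_j^-,0]$. For $\ell\ge o$ we have $X_\ell-e_\ell=\min_{i\ge\ell}X_i$, with increments in $[0,x_j^+]$.

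(c) Let $y\ge x$ be split at $o_0$. Then $X$ is nonincreasing up to $o_0$. Thus $e_\ell=0$ for $\ell\le o_0$, and the first $o_0$ entries of $y$ do not change. For $j>o_0$ the new entry is $y_j+x_j^*-x_j$. By (b) it is at least $y_j\ge0$ if $x_j\le0$, and at least $x_j^*\ge0$ otherwise. The sum of the positive parts up to $\ell>o_0$ therefore decreases by $e_\ell$.

The argument for a later row is symmetric and shows that $X$ is nondecreasing from $o_1$ on. These two monotonicity properties give the choice of $o$. □

Let $s\le n$ be a power of two. A *strip* of height $s$ is a matrix with rows $k_0,\dots,k_1=k_0+s$ and $n$ columns that satisfies two conditions.

- Its top and bottom rows are split at points $o_0\le o_1$, respectively.
- On each *block* of columns $J=\{qs+1,\dots,(q+1)s\}$ it has the form (2), where $a$ and $b$ may depend on the block.

A block is stored as its top row and the $2s-1$ increments of its sequence $b$. Prefix sums recover any one of its rows, and also all of its row sums, with $O(s)$ gates. For a strip define

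$$
L_j:=\sum_{i\le j}D(k_0,i)^+,\qquad R_j:=\sum_{i\ge j}D(k_1,i)^- .
$$

Since the columns are nonincreasing, every row $x$ of the strip satisfies

$$
\sum_{i\le j}x_i^+\le L_j,\qquad \sum_{i\ge j}x_i^-\le R_j. \tag{3}
$$

The *margin* of block $J$ is $\alpha:=\min\{L_{\max J},R_{\min J}\}$. A branching algorithm could discard the blocks of margin zero. Our continuous substitute is to reduce all data of a block to the order of its margin.

To *shrink* a strip, treat all of its blocks simultaneously as follows. Replace every increment $\delta$ of $b$ by $\min\{\delta,2\alpha\}$. For a column with entries $y_0\ge\dots\ge y_s$, let $\Delta$ be the sum of its $s$ new decrements, and let $\bar y_s$ be the point of $[-\alpha,\alpha]$ nearest to $y_s$. Replace the top entry by

$$
y_0':=\max\{-\alpha,\ \min\{y_0,\ \bar y_s+\Delta\}\}. \tag{4}
$$

Call the resulting matrix $D'$, and record the *corrections*

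$$
\gamma_J(k):=\Big(\sum_{j\in J}\big(D'(k,j)-D(k,j)\big)\Big)^+ .
$$

Given $\alpha$, all this takes $O(s)$ gates per block.

**Lemma 2.** *Every entry of $D'$ lies between $0$ and the corresponding entry of $D$. In a block of margin $\alpha$ its absolute value is at most $3s\alpha$, and for $\alpha=0$ all stored numbers vanish. Moreover, for every row $k$,*

$$
N(D(k,\cdot))=N(D'(k,\cdot))+\sum_J\gamma_J(k). \tag{5}
$$

**Proof:** Consider a column of block $J$.

*Case 1: $\alpha=L_{\max J}$.* Then $y_0\le\alpha$ and $\bar y_s=\max\{y_s,-\alpha\}$. Either no decrement was reduced or $\Delta\ge2\alpha$, and both alternatives give $\bar y_s+\Delta\ge y_0$. Hence $y_0'=\max\{y_0,-\alpha\}\in[-\alpha,\alpha]$, and $y_i'\ge y_i$ for all $i$. Strict inequality requires $y_0'=-\alpha$ or a reduced decrement above entry $i$. So every changed entry satisfies $y_i<y_i'\le-\alpha$.

*Case 2: $\alpha=R_{\min J}$.* Then $y_s\ge-\alpha$ and $-\alpha\le\bar y_s+\Delta\le y_0$. Hence (4) gives $y_s'=\min\{y_s,\alpha\}\in[-\alpha,\alpha]$. Reading the column upwards, we find in the same way that every changed entry satisfies $y_i>y_i'\ge\alpha$.

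In both cases one end of the new column lies in $[-\alpha,\alpha]$, and $\Delta\le 2s\alpha$. This proves everything except (5).

Let $x$ and $x'$ be row $k$ before and after shrinking. We have

$$
N(x)=\sum_jx_j^--\min_\ell\kappa_\ell(x),\qquad\text{where }\ \kappa_\ell(x):=\sum_{j\le\ell}x_j^++\sum_{j>\ell}x_j^- .
$$

Clearly $\kappa_\ell(x')\le\kappa_\ell(x)$. If this inequality is strict, then a positive entry $j\le\ell$ or a negative entry $j>\ell$ was changed.

In the first situation take the smallest such $j$. Its block $J$ is in Case 2, so (3) gives $x_j'\ge R_{\min J}\ge\sum_{i\ge j}x_i^-$. It follows that $\kappa_{j-1}(x)\le\kappa_\ell(x')$. In the second situation take the largest such $j$. Then $-x_j'\ge L_{\max J}\ge\sum_{i\le j}x_i^+$, and so $\kappa_j(x)\le\kappa_\ell(x')$. Therefore $\min_\ell\kappa_\ell(x)=\min_\ell\kappa_\ell(x')$.

Finally, $\sum_{j\in J}(x_j^--(x_j')^-)$ equals $\sum_{j\in J}(x_j'-x_j)\ge0$ in Case 1. In Case 2 the former sum is zero and the latter is nonpositive. In both cases the former sum is $\gamma_J(k)$. □

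In particular, $D'$ is a strip with the same split points, and shrinking does not increase $L$ or $R$.

Figure 1 combines the two operations. When a strip is cut, each half receives its own copy of the middle row, and every block $P$ gives rise to four *children*. We write $\alpha(P)$ and $\gamma_P$ for the margin and the corrections obtained when $P$ is shrunk.

```
straighten row 0, then row n; shrink the resulting strip (one block P0)
for s := n, n/2, ..., 2 do
    for every strip of height s do
        straighten its middle row
        cut it into two strips of height s/2 and shrink both
for every block P of height 1, with top row k, do
    V_P(k) := negative part of the top entry of P
for s := 2, 4, ..., n do
    for every block P with rows k0, ..., k0+s and k0 <= k < k0+s do
        V_P(k) := sum of gamma_Q(k) + V_Q(k) over the two upper children Q
                  if k < k0+s/2, and over the two lower children otherwise
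return gamma_P0(k) + V_P0(k) for 0 <= k < n
```

*Figure 1.* Algorithm **VM-strips**.

By Lemma 1, the first line and every cut produce strips. By Lemma 1(a), equation (5) and induction on the height, the sum of $V_P(k)$ over the blocks of a shrunk strip is $N$ of its row $k$. Hence **VM-strips** is correct.

Its size is still quadratic, since there are $(n/s)^2$ blocks of height $s$. However, most of them contain only zeros. Let $(i,q)$ denote the block with top row $is$ and first column $qs+1$, and call a block $P$ *active* if $\alpha(P)>0$. The following property corresponds to the monotonicity of minimizers used by Kellerer and Pferschy (2004).

**Observation 3.** *If $(i,q)$ and $(i',q')$ are active blocks of the same height and $i<i'$, then $q\le q'$. In particular, for each $t$ at most one active block of that height has $i+q=t$.*

**Proof:** When row $k$ is straightened, choose its split point $o(k)$ as in Lemma 1(c). Then $o(k)$ is nondecreasing in $k$ and remains a split point of all later copies of row $k$.

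Since $(i,q)$ is active, before shrinking the bottom row of its strip has a negative entry beyond column $qs$. Likewise, the top row of the strip of $(i',q')$ has a positive entry among its first $(q'+1)s$ columns. Thus

$$
qs<o((i+1)s)\le o(i's)<(q'+1)s. \qquad\square
$$

**Observation 4.** *For a block $P$ of height $s$ we have $0\le V_P(k)\le16s^2\alpha(P)$, and every child $Q$ satisfies $\alpha(Q)\le\alpha(P)$.*

**Proof:** The values $L$ and $R$ do not increase under shrinking, under straightening, or, by (3), on passing to a half strip. This gives the second claim.

The first claim holds for $s=1$ by Lemma 2. For $s>1$, Lemmas 2 and 1(b) bound the entries of $P$ after straightening by $6s\alpha(P)$ in absolute value. A child has $s/2$ columns, so $\gamma_Q(k)\le3s^2\alpha(P)$. By induction, $V_P(k)\le2(3s^2+4s^2)\alpha(P)$. □

Observation 3 suggests that all blocks with the same value of $i+q$ can share their gates. For this, the computations that run along an entire strip must stop by themselves at an inactive block.

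Consider a shrunk strip, and let $\alpha_j:=\alpha(P)$ for the block $P$ containing column $j$. The *forward scan* $f$ and the *backward scan* $g$ of a vector $y$ are defined by $f_0=g_n=0$ and

$$
f_j:=\min\{\alpha_j,(f_{j-1}+y_j)^+\},\qquad g_{j-1}:=\min\{\alpha_j,(g_j-y_j)^+\}. \tag{6}
$$

**Lemma 5.** (a) *If $f$ and $g$ are the scans of the middle row $x$, then $e_\ell=\min\{f_\ell,g_\ell\}$.*

(b) *Consider one of the two half strips after straightening, with top row $y$ and bottom row $y'$. Let $f$ be the forward scan of $y^+$ and $g$ the backward scan of $-(y')^-$, both with the caps $\alpha_j$ of the parent strip. Then a block $J$ of the half strip has margin $\min\{f_{\max J},g_{\min J-1}\}$.*

**Proof:** (a) The sequences $u$ and $v$ satisfy (6) without the caps, so $f\le u$ and $g\le v$. By (3) we have $e_\ell\le\min\{L_\ell,R_{\ell+1}\}$, and hence $e_{j-1},e_j\le\alpha_j$.

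Moreover, $e_j\le(e_{j-1}+x_j)^+$. Indeed, the right side equals $u_j$ if $e_{j-1}=u_{j-1}$, and it is at least $v_j$ if $e_{j-1}=v_{j-1}$. Induction gives $e\le f$. Symmetrically, $e_{j-1}\le(e_j-x_j)^+$ gives $e\le g$. Thus $e\le\min\{f,g\}\le\min\{u,v\}=e$.

(b) Let $L$ and $R$ refer to the half strip, and put $j=\max J$. Unrolling (6) yields

$$
f_j=\min\Big\{L_j,\ \min_{1\le i\le j}(\alpha_i+L_j-L_i)\Big\}.
$$

The parent block containing a column $i\le j$ starts no later than $J$. Therefore $\alpha_i\ge\min\{L_i,R_{\min J}\}$, and $f_j$ lies between the margin of $J$ and $L_j$. Symmetrically, $g_{\min J-1}$ lies between the margin and $R_{\min J}$. Taking the minimum proves the claim. □

Thus the work on one block of height $s\ge2$ can be done by a fixed *cell* of $O(s)$ gates. The cell receives the margin and the stored numbers of its block. It exchanges the current values of three forward and three backward scans with its neighbours. It produces the margins, stored numbers and corrections of the four children. A cell with margin zero sends zeros to both neighbours and produces zero margins and zero stored numbers.

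The folded network of Figure 2 has only the cells $(t,r)$ with $0\le t\le 2n/s-2$ and $r\in\{0,1\}$ at height $s$. A cell to which nothing is assigned holds zeros.

```
execute the first line of VM-strips; put P0 and its margin into cell (0,0)
for s := n, n/2, ..., 2 do
    run all cells of height s, where (t,r) has the neighbours
        (t-1,r) and (t+1,r), and a missing neighbour sends zeros
    for all t and all rho, tau in {0,1} do
        margin and stored numbers of cell (2t+rho+tau, rho) of height s/2 :=
            sum of those computed by (t,0) and (t,1) for child (rho,tau)
for s := 1, 2, ..., n do
    for every cell (t,r) of height s, with margin alpha, do
        compute V as in VM-strips, using its own corrections and reading
            V of child (rho,tau) from cell (2t+rho+tau, rho)
        V := min{V, 16 s^2 alpha}
return gamma_P0 + V of cell (0,0) of height n
```

*Figure 2.* Algorithm **VM-network**. Child $(\rho,\tau)$ of block $(i,q)$ is $(2i+\rho,2q+\tau)$. Within a cell, rows and columns are numbered relative to the block.

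We claim that every active block $(i,q)$ of **VM-strips** is held by cell $(i+q,\ i\bmod 2)$, and that all other cells hold zeros. This is true at height $n$. Assume it at height $s$, and let the active block $(i,q)$ be held by cell $(t,r)$.

By Observation 3, an active block with index sum $t-1$ can only be $(i,q-1)$ or $(i-1,q)$. The latter has the wrong parity for cell $(t-1,r)$. So this cell holds $(i,q-1)$ if that block is active. Otherwise it sends zeros, just as an inactive or missing block does in (6). The same applies to the right neighbour. By induction along each scan, cell $(t,r)$ receives the correct values and computes the correct children.

By Observation 3 again, cell $(t,1-r)$ holds zeros. The sums in Figure 2 therefore deliver these children unchanged to their cells. Inactive children consist of zeros by Lemma 2, and every active block of height $s/2$ has an active parent by Observation 4. This proves the claim.

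In the second loop, the final minimum makes a cell of margin zero return zero. By Observation 4 this is the correct value for an inactive block, and the minimum does not affect an active block. Hence **VM-network** has the same output as **VM-strips**.

At each height there are $O(n/s)$ cells of $O(s)$ gates, where multiplication by $16s^2$ is done by $4+2\log_2s$ doublings. To bound the depth we use the result of Ladner and Fischer (1980) that all prefixes of $n$ elements under an associative operation can be computed with $O(n)$ operations in depth $O(\log n)$. This covers prefix sums and prefix minima.

It also covers the scans. Each step of (6) is a map $\xi\mapsto\min\{\beta,\max\{\lambda,\xi+y\}\}$. Applying the map with parameters $(y,\lambda,\beta)$ and then the one with $(y',\lambda',\beta')$ gives the map with parameters

$$
\big(y+y',\ \ \max\{\lambda',\lambda+y'\},\ \ \min\{\beta',\max\{\lambda',\beta+y'\}\}\big).
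$$

So each of the $O(\log n)$ heights contributes size $O(n)$ and depth $O(\log n)$. This completes the proof of our main result.

**Theorem 6.** *There is a network of size $O(n\log n)$ and depth $O(\log^2n)$ that solves VM exactly for all real inputs. The same bounds hold for (1) with convex $F$, and for (1) with concave $F$.*

Many dynamic programs compute $A[k]$ from earlier outputs. The standard reduction to the static case (see, e.g., Künnemann et al., 2017) carries over to networks.

**Corollary 7.** *For convex $F$, and likewise for concave $F$, the values $E[k]=\min_{\ell<k}(A[\ell]+F(k-\ell))$, $2\le k\le n$, are computed by a network of size $O(n\log^2n)$ that has no path from $A[\ell]$ to $E[k]$ for $\ell\ge k$.*

**Proof:** Extend $F$ linearly so that $n$ may be taken to be a power of two. For each dyadic interval apply Theorem 6 with $\ell$ in its left half and $k$ in its right half. Every pair $\ell<k$ occurs once, and $E[k]$ is the minimum of $O(\log n)$ results. □

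For example, the recursion for aligning two sequences of length $n$ with convex or concave gap costs (Galil and Giancarlo, 1989) contains one such problem per row and per column. It therefore has a network of size $O(n^2\log^2n)$, where direct evaluation has cubic size.

## 3. Pure dynamic programming for VM

Consider a pure network that solves VM for all $A\ge0$ and all sorted $B\ge0$. For the moment we also allow arbitrary affine functions of $B$ as free inputs. Each node *produces* a finite set of affine forms: a minimum gate takes the union of two sets, and an addition gate takes all pairwise sums. The value of the node is the minimum of its forms. We use an exchange argument in the tradition of Jerrum and Snir (1982).

Put $\delta_0:=B[0]$ and $\delta_i:=B[i]-B[i-1]$. These are independent nonnegative variables, and

$$
F(h)=\sum_i(h+1-i)^+\,\delta_i .
$$

For affine forms in $B$ write $\varphi\succeq\psi$ if every $\delta_i$ has at least as large a coefficient in $\varphi$ as in $\psi$.

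Every form produced at output $k$ is an upper bound on $C[k]$. Letting all entries of $A$ grow shows that it involves $A$. If it equals $A[\ell]+\varphi(B)$, then

$$
\ell\le k\quad\text{and}\quad\varphi\succeq F(k-\ell). \tag{7}
$$

To see this, set $A[\ell]=0$, let the other entries of $A$ grow, and then let one $\delta_i$ grow.

For each pair $\pi=(k,\ell)$ with $\ell\le k$, the function $C[k]$ agrees with $A[\ell]+F(k-\ell)$ on an open set. So this form is itself produced at output $k$. Following the term $A[\ell]$ through one derivation gives a path from input $A[\ell]$ to output $k$, on which every addition gate adds a form in $B$ alone. Fix such a derivation for each pair. Let $\varphi_\pi(v)$ be the sum of the forms added up to node $v$, and call $k-\ell$ the *length* of $\pi$.

If the paths of $\pi$ and $\pi'=(k',\ell')$ meet in $v$, we can follow the first path up to $v$ and the second one afterwards. By (7), $\ell\le k'$ and

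$$
\varphi_\pi(v)-\varphi_{\pi'}(v)\succeq F(k'-\ell)-F(k'-\ell'). \tag{8}
$$

**Observation 8.** (a) *Distinct pairs of equal length have disjoint paths.*

(b) *All paths through an addition gate receive there summands with the same linear part.*

**Proof:** (a) Suppose the paths of $(k,\ell)$ and $(k+t,\ell+t)$ meet, where $t>0$, and let $h=k-\ell$. Adding (8) to its counterpart with the pairs exchanged gives $0\succeq F(h+t)+F(h-t)-2F(h)$. But $\delta_{h+1}$ has coefficient $t$ on the right side.

(b) The paths enter by the same wire. Otherwise both operands, and hence some output, would produce a form without $A$. So the summands of two paths can be exchanged, and (7) gives $\succeq$ in both directions. □

**Theorem 9.** *Every pure network for VM has at least $n(n+1)/2$ addition gates, and this number is attained. If arbitrary affine functions of $B$ are supplied as free inputs, at least $n(n-1)/4$ gates are still required.*

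**Proof:** Without the free inputs, all forms have nonnegative coefficients in the variables $B[j]$. The summands on the path of a pair of length $h$ add up to $F(h)$. So at some addition gate the summand has $B[h]$ as its variable of largest index. By Observation 8(b) this gate determines $h$, and by (a) it determines the pair. There are $n(n+1)/2$ pairs. Adding $B[0],B[1],\dots$ successively to each $A[\ell]$ attains the bound.

Now allow the free inputs, and let $\pi=(k,\ell)$ have length $h\ge1$. Suppose every wire of its path is also used by a shorter pair. For a node $v$ on the path, let $\eta(v)$ be the coefficient of $\delta_h$ in $\varphi_\pi(v)-\varphi_{\pi'}(v)$, where $\pi'$ is a shorter pair passing through $v$. This does not depend on $\pi'$: apply (8) in both directions to two shorter pairs, noting that $\delta_h$ does not occur in $F(h')$ for $h'<h$.

By Observation 8(b), $\eta$ has the same value at both ends of every wire of the path. However, $\eta=0$ at the input, while the choice $\pi'=(k,\ell+1)$ gives $\eta=1$ at the output. This is a contradiction.

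Together with Observation 8(a), this shows that each pair of positive length is the unique shortest pair on some wire. Thus there are at least $n(n-1)/2$ wires, and every gate has only two incoming wires. □

We do not know whether the logarithmic factor in Theorem 6 is necessary, or whether maximum gates could take the place of the subtractions.

## 4. Networks for the dynamic program of (KP)

Fix the profits and a bound $UB\ge1$ on the optimal value. Given the weights and a number $H\ge0$, we want the table

$$
z(p):=\min\Big\{H,\ \min\Big\{\sum_{i\in S}w_i \;\Big|\; \sum_{i\in S}p_i=p\Big\}\Big\},\qquad p=0,\dots,UB .
$$

For $H>c$, the optimal value of (KP) is the largest $p$ with $z(p)\le c$. The textbook recursion is a network of size $O(n\cdot UB)$. We use instead the grouping of Kellerer and Pferschy (2004), starting from $z(0)=0$ and $z(p)=H$ for $p>0$.

To insert the $m$ items of profit $p'$, first sort their weights by a network of size $O(m\log m)$ and depth $O(\log m)$ (Ajtai et al., 1983). Let $B[1],\dots,B[m]$ be the sorted weights, and put $B[0]=0$ and $B[i]=\max\{H,B[m]\}$ for $i>m$. On each residue class modulo $p'$, the new table is the solution of VM for the old table and $B$. Terms using more than $m$ items are at least $H$ and have no effect.

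Any $m$ consecutive new entries of a residue class depend on at most $2m$ old entries. Applying Theorem 6 to these windows inserts all $m$ items with $O(UB\log(2m))$ gates. Summing over the profit values and using the concavity of the logarithm, we obtain the following bound.

**Corollary 10.** *For fixed positive integer profits with $d$ distinct values, the table $z$ is computed from $H$ and arbitrary nonnegative real weights by a network of size $O(n\log n+d\cdot UB\log(2n/d))$ and depth $O(d\log^2n)$.*

In the setting of Hertrich and Skutella (2023), the integer profits are inputs as well, the weights lie in $(0,1]$, and $c=1$, $H=2$. Their exact ReLU network has size $O(n\cdot UB^2)$ and depth $O(n)$. Suppose that a bound $p_{\max}\le UB$ on the profits is known. For each $p'\in\{1,\dots,p_{\max}\}$ and each item $i$, create an item of fixed profit $p'$ and weight $w_i+2|p_i-p'|$. A copy with $p'\ne p_i$ weighs more than $H$ and does not affect the table.

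Corollary 10 then gives an exact ReLU network of size $O(p_{\max}(n+UB)\log n)$ and depth $O(p_{\max}\log^2n)$, since each profit class has $n$ items and is sorted separately. The table of Hertrich and Skutella, which refers to profit at least $p$, is obtained by extending $z$ to $UB+p_{\max}$ and taking suffix minima.
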